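\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[compress]{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bF}{\mathbf F}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}
\newcommand{\bP}{\mathbf P}
\newcommand{\bS}{\mathbf S}
\newcommand{\bO}{\mathbf 0}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\allowdisplaybreaks[4]

\begin{document}

\title{How Much Critic Is Needed to Learn a Linear Optimal Feedback of a Nonlinear Plant From One Noisy Trajectory?}
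\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For linear plants, the value function can be removed from data-driven policy iteration, leaving the gain as the only unknown. We study whether it can be dispensed with beyond linear dynamics. We consider unknown Lipschitz control-affine plants with $n$ states, at most $n$ inputs, additive Brownian noise, and a known quadratic average cost, observed along one trajectory without resets. The optimal feedback is exactly linear, a globally stabilizing linear gain is given, and the regularity and stability constants do not depend on $n$. Let $\eps$ bound the relative error of the best quadratic approximation of the value function. With $n/2$ inputs and $\eps\ge C\log n/n$, every learner suffers linear regret for a time $e^{c\eps n}$ in the worst case. For fixed $\eps>0$, its cost can be forced above any multiple of the optimum, with constants that depend on $\eps$ and on the multiple. Conversely, if $\eps\le c/(n\sqrt{\log n})$, an actor--critic elimination method has regret $\widetilde O(n^3\sqrt T+n^5)$ with high probability, without an excitation condition or an error floor. This guarantee concerns data, not computation. The critic accuracy needed for polynomial learning time is therefore $1/n$, up to logarithmic factors. With no assumption on $\eps$, the worst-case learning time is $e^{\Theta(n)}$. The hard plants are obtained by turning nonstabilizing roots of one policy-space Riccati equation into optimal gains of smooth nonlinear systems.
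\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{daptive} dynamic programming and reinforcement learning (RL) usually maintain two objects: an actor, which represents the feedback, and a critic, which represents the value function. For linear quadratic regulation, the Kleinman iteration \cite{kleinman} and its on-policy \cite{vrabie} and off-policy \cite{jiang12} data-driven forms use a linear actor and a quadratic critic, and both are exact. For nonlinear plants, guarantees commonly rest on a class that approximates the value function \cite{jiang14,mou} or contains the dynamics \cite{kakade}. Such a class can be hard to specify even when the optimal controller is simple.

Wu \emph{et al.} \cite{wu} recently asked whether the critic must be identified at all. For noise-free linear plants, they wrote optimality as a Riccati equation in the gain alone and observed that the critic enters the integral data only through endpoint terms. Projecting these terms out gives an actor-only iteration, which converges to the optimal gain from a known stabilizing gain, called the anchor. The construction has since been carried over to linear zero-sum games \cite{wu2}. Its main ingredient does not depend on linear dynamics. For a control-affine plant with quadratic input cost, the optimal actor satisfies an integral identity in which the value function appears only at the endpoints and in a zero-mean noise term (Lemma~\ref{lem:id}).

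This suggests a broader question: \textit{if the form of the optimal actor is known and a stabilizing anchor is given, can a nonlinear plant be learned without an accurate critic parameterization?} We study it for the standard actor and critic, namely linear gains and quadratic forms.

Known lower bounds do not answer this question. The exponential bounds for linear control either withhold a stabilizing controller \cite{chen} or use plants whose system-theoretic constants grow exponentially \cite{tsiamis}; without these obstacles the regret is polynomial \cite{simchowitz}. The closest results concern discrete decision problems. Du \emph{et al.} \cite{du} proved lower bounds exponential in the horizon for approximately linear value functions and for linear policies, using trees with specially chosen features. Lattimore \emph{et al.} \cite{lattimore} showed that approximation error in $d$ features is amplified by a factor of order $\sqrt d$. Our threshold is of this type. Here, however, the features and the cost are fixed, the time constants are bounded, and the actor is exact. A hard plant must therefore satisfy the Hamilton--Jacobi--Bellman (HJB) equation everywhere with a linear minimizer, and the integral identity must reveal almost nothing about that minimizer.

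We work with one trajectory of a Lipschitz control-affine diffusion whose constants are independent of the state dimension $n$ (Assumptions~\ref{as:1} and~\ref{as:2}). Let $\eps$ bound the relative error of the best quadratic critic. Our contributions are the following.

\begin{itemize}
\item We show that an exact actor is not enough. With $n/2$ inputs and $\eps\ge C\log n/n$, every learner has worst-case linear regret for a time $e^{c\eps n}$, whatever model or critic it fits. For fixed $\eps$ and sufficiently large regularity constants, the loss can be any constant factor (Theorem~\ref{thm:lower}).

\item We show that a critic with $\eps\le c/(n\sqrt{\log n})$ is enough for regret $\widetilde O(n^3\sqrt T+n^5)$. The critic serves only to reject gains that drive the state far away, so its error leaves no bias (Theorem~\ref{thm:upper}). The method solves nonconvex programs, and we make no claim about its running time.

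\item We conclude that the worst-case learning time changes from polynomial to superpolynomial at $\eps=1/n$, up to logarithmic factors. With no assumption on $\eps$, it is $e^{\Theta(n)}$ (Corollary~\ref{cor:threshold}).
\end{itemize}

Several ideas are borrowed. Nonstabilizing solutions of Riccati and ergodic HJB equations are described in \cite{willems,ichihara}. Building a plant from a prescribed value function is the converse HJB method \cite{nevistic}, and we also use stabilization by rotation \cite{crauel}. Hiding a parameter by concentration of measure follows \cite{du,lattimore}. The algorithm adapts optimistic elimination and its counting argument \cite{russo,olive,bilinear}.

\noindent\textbf{Notation:}
The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$, and $|I|$ is the length of an interval $I$. The symbols $\nabla$, $\nabla^2$, and $\Delta$ denote the gradient, Hessian, and Laplacian. The indicator of an event is $\mathbf 1\{\cdot\}$, and $\langle M\rangle$ is the quadratic variation of $M$. The notation $\widetilde O$ hides logarithmic factors. The positive constants $c$, $C$, and $C_0$ may change between occurrences. The constant $C_0$ is always absolute; the dependence of $c$ and $C$ is stated where they are used.

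\section{PRELIMINARIES AND PROBLEM STATEMENT}

Let $n\ge2$ and $m\le n$. The plant is
\begin{equation}
\dd x=[f(x)+g(x)u]\,\dd t+\dd w,\qquad |x(0)|^2\le n,
\label{plant}
\end{equation}
with measured state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, and a standard Brownian motion $w$. The maps $f$ and $g$ are unknown. The cost accumulated by time $T$ is
\begin{equation}
J_T\triangleq\int_0^T\bigl(|x|^2+|u|^2\bigr)\dd t .
\end{equation}
A single known constant $L\ge2$ measures regularity.

\begin{assumption}\label{as:1}
The maps $f$ and $g$ are $L$-Lipschitz, $f(0)=0$, and $\|g(x)\|\le L$. A gain $\bF$ with $\|\bF\|\le L$ is given such that, for some symmetric $\bS$ with $L^{-1}\bI\le\bS\le L\bI$,
\begin{equation}
x^\top\bS[f(x)-g(x)\bF x]\le-|x|^2/L\quad\text{for all }x.
\label{anchor}
\end{equation}
\end{assumption}

\begin{assumption}\label{as:2}
There are a number $\lambda^\ast$, a gain $\bK^\ast$ with $\|\bK^\ast\|\le L$, and a $C^2$ function $V$ with $V(0)=0$, $V(x)\ge|x|^2/L$, and $\|\nabla^2V\|\le L$, such that
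\begin{align}
g^\top\nabla V&=2\bK^\ast x,\label{actor}\\
\nabla V^\top f+\tfrac12\Delta V+|x|^2-|\bK^\ast x|^2&=\lambda^\ast .\label{hjb}
\end{align}
\end{assumption}

Equations \eqref{actor} and \eqref{hjb} state that $V$ solves the average-cost HJB equation and that its minimizer is $u=-\bK^\ast x$. Since $V$ is minimal at the origin, we have $|\nabla V(x)|\le L|x|$, $V(x)\le L|x|^2/2$, and $\lambda^\ast=\frac12\Delta V(0)\in[0,nL]$.

\begin{definition}
For $\eps\in[0,1]$, the class $\mathcal P(L,\eps)$ consists of the plants satisfying Assumptions~\ref{as:1} and~\ref{as:2} for which some symmetric $\bP^\ast$ obeys
\begin{equation}
|V(x)-x^\top\bP^\ast x|\le\eps V(x)\quad\text{for all }x.
\label{defect}
\end{equation}
\end{definition}

Linear quadratic regulation corresponds to $\eps=0$. For $\eps=1$, condition \eqref{defect} holds with $\bP^\ast=\bO$. Thus $\mathcal P(L,1)$ is the class in which only the actor is parameterized.

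A \emph{learner} chooses $u(t)$ as a progressively measurable function of the observed path and an independent random seed. It may depend on $n,m,L,\eps,\bF$, and $T$. We require only that, for each plant in the class, \eqref{plant} has a weak solution with $\int_0^T|u|^2\dd t<\infty$ almost surely. Its \emph{regret} is
\[
\mathcal R_T\triangleq J_T-\lambda^\ast T .
\]
For an interval $I=[t_1,t_2]$, define the critic-free residual
\begin{equation}
\Phi_I(\lambda,\bK)\triangleq\int_I\bigl(|x|^2+|u|^2-|u+\bK x|^2-\lambda\bigr)\dd t .
\end{equation}
It is computable from data and satisfies the following completion-of-squares identity.

\begin{lemma}\label{lem:id}
Under Assumptions~\ref{as:1} and~\ref{as:2}, every learner satisfies
\begin{equation}
\Phi_I(\lambda^\ast,\bK^\ast)=V(x(t_1))-V(x(t_2))+\int_I\nabla V^\top\dd w .
\label{identity}
\end{equation}
Moreover, $\lambda^\ast$ is the least value of $\limsup_{T\to\infty}\E J_T/T$ over nonanticipative inputs, and $u=-\bK^\ast x$ attains it.
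\end{lemma}

\begin{proof}
By It\^o's formula, \eqref{actor}, and \eqref{hjb}, the drift of $V(x)$ is $\lambda^\ast-|x|^2-|u|^2+|u+\bK^\ast x|^2$. This gives \eqref{identity}. If the average cost is finite, the stochastic integral has mean zero, and $\E V(x(T))$ is bounded along a sequence $T\to\infty$. The average cost is then at least $\lambda^\ast$. Under $u=-\bK^\ast x$, the drift has linear growth, so all moments are finite and \eqref{identity} gives $\E J_T\le\lambda^\ast T+V(x(0))$.
\end{proof}

We use two standard tail bounds. First, for a continuous local martingale $M$ with $M_0=0$ and any $\alpha,\beta>0$,
\begin{equation}
\Pr\Bigl(\sup_t\bigl[M_t-\tfrac\alpha2\langle M\rangle_t\bigr]\ge\beta\Bigr)\le e^{-\alpha\beta}.
\label{expmart}
\end{equation}
In particular, $M$ reaches a level $b>0$ while $\langle M\rangle\le v$ with probability at most $e^{-b^2/(2v)}$. Second, let $\bPi$ be a uniformly random orthogonal projector of rank $r$ on $\mathbb R^m$. For a fixed unit vector $y$ and $0<t\le1$, \cite{dasgupta} gives
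\begin{equation}
\Pr\Bigl(\bigl||\bPi y|^2-\tfrac rm\bigr|\ge t\,\tfrac rm\Bigr)\le2e^{-rt^2/12}.
\label{jl}
\end{equation}

The problem is to determine for which $\eps$ the average regret $\mathcal R_T/T$ can be made small, uniformly over $\mathcal P(L,\eps)$, with $T$ polynomial in $n$.

\section{LIMITS OF CRITIC-FREE RL}

The lower bound has two parts. We first join two linear plants into a nonlinear one whose optimal gain is a nonstabilizing Riccati root of the first. We then show that a learner sees only the first plant for an exponentially long time.

Let $n=2m$ and write $x=(y,z)$ with $y,z\in\mathbb R^m$. Fix an integer $1\le r<m/2$ and an orthogonal projector $\bPi$ of rank $r$ on $\mathbb R^m$. Set
\[
\bH\triangleq\bI-2\bPi,\qquad \nu\triangleq1-\frac{2r}{m},\qquad a\triangleq\frac1{2\nu}.
\]
Then $\bH^2=\bI$ and $\operatorname{Tr}(\bH-\nu\bI)=0$. Define
\begin{gather*}
\bA_0\triangleq\begin{bmatrix}\bO&\bO\\ \bO&-a\bI\end{bmatrix},\qquad
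\bB_0\triangleq\begin{bmatrix}\bI\\ \bO\end{bmatrix},\\
\bA_1\triangleq\bA_0+\frac9{4\nu^2}\begin{bmatrix}\bO&\bI\\-\bI&\bO\end{bmatrix},\qquad
\bB_1\triangleq\frac1\nu\begin{bmatrix}\bH\\ \bO\end{bmatrix},\\
\bK_\Pi\triangleq[\bH\ \ \bO],\quad
\bF\triangleq\tfrac14[\bI\ \ \bO],\quad
\bS\triangleq\begin{bmatrix}\bI&\frac\nu6\bI\\ \frac\nu6\bI&\bI\end{bmatrix}.
\end{gather*}
We call $(\bA_0,\bB_0)$ the \emph{reference plant}. Neither this plant nor $\bF$ nor $\bS$ depends on $\bPi$.

\begin{lemma}\label{lem:roots}
Consider the Riccati equation
\[
\bA_i^\top\bP+\bP\bA_i-\bP\bB_i\bB_i^\top\bP+\bI=\bO .
\]
It is solved by $\operatorname{diag}(\bH,\nu\bI)$ for $i=0$ and by $\nu\bI$ for $i=1$. In both cases $\bB_i^\top\bP=\bK_\Pi$. Moreover,
\begin{align}
x^\top\bS(\bA_0-\bB_0\bF)x&\le-\tfrac3{16}|x|^2,\label{ly0}\\
x^\top\bS(\bA_1-\bB_1\bF)x&\le-\tfrac1{16}|x|^2.\label{ly1}
\end{align}
\end{lemma}

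\begin{proof}
In both cases, $\bA_i^\top\bP+\bP\bA_i=\operatorname{diag}(\bO,-\bI)$ and $\bB_i^\top\bP=\bK_\Pi$, while $\bK_\Pi^\top\bK_\Pi=\operatorname{diag}(\bI,\bO)$. The left side of \eqref{ly0} equals
\[
-\tfrac14|y|^2-a|z|^2-\tfrac\nu6\bigl(\tfrac14+a\bigr)y^\top z .
\]
Since $a\ge\frac12$ and $\frac\nu6(\frac14+a)\le\frac18$, \eqref{ly0} follows. In \eqref{ly1}, the rotation contributes $\frac34a(|z|^2-|y|^2)$. The other terms contribute at most $a(\frac12|y|^2-|z|^2+\frac\nu4|y||z|)$. The sum is at most $-a|x|^2/8$.
\end{proof}

Thus $\bK_\Pi$ is a Riccati root of both plants. It is optimal for the second and destabilizes the first. To join the plants, let $c_0\le1/8$ be a small absolute constant, fixed in the proof of Proposition~\ref{prop:plant}. Let $\eta>0$ and $\Lambda\ge1$ satisfy
\begin{equation}
\nu\ge\frac1\Lambda,\qquad \frac\eta\Lambda\le1-\nu\le\Lambda\eta,\qquad \frac\Lambda n\le\eta\le c_0\nu^2 .
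\label{params}
\end{equation}
In the construction and its analysis, $c$ and $C$ depend only on $\Lambda$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $s\triangleq|x|^2$, $s_0\triangleq\nu n/32$, and
\[
q(x)\triangleq y^\top(\bH-\nu\bI)y,\qquad \rho(x)\triangleq q(x)/s .
\]
The indefinite Riccati solution of the reference plant has quadratic form $\nu s+q$. We retain it only where $\rho$ is small.

\begin{definition}\label{def:plant}
Define the smooth functions
\begin{align*}
\varphi&\triangleq\bigl[1-\chi(s/(2s_0))\bigr]\,\chi(\rho/\eta)\,q,\\
\psi&\triangleq\bigl[1-\chi(s/s_0)\bigr]\,\chi\bigl(\rho/(2c_0\nu)\bigr),
\end{align*}
both of which vanish near the origin, and
\begin{align*}
V&\triangleq\nu s+\varphi,& \mu&\triangleq x^\top\nabla V,\\
h&\triangleq a\,z^\top\nabla_z\varphi-\tfrac12\Delta\varphi,& v&\triangleq\nabla_y(q-\varphi).
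\end{align*}
The plant $\Sigma_\Pi$ is \eqref{plant} with $x(0)=(1,\ldots,1)^\top$ and
\begin{align}
f&=\psi\,[\bA_0x+hx/\mu]+(1-\psi)\bA_1x,\label{fdef}\\
g&=\psi\,[\bB_0+xv^\top/\mu]+(1-\psi)\bB_1 .\label{gdef}
\end{align}
\end{definition}

\begin{proposition}\label{prop:plant}
Under \eqref{params}, $\Sigma_\Pi$ is smooth and belongs to $\mathcal P(L,4\eta/\nu)$ for some $L$ depending only on $\Lambda$. Its anchor is $\bF$, and
\[
\bK^\ast=\bK_\Pi,\qquad\lambda^\ast=\nu n,\qquad\bP^\ast=\nu\bI .
\]
It coincides with the reference plant on the open set
\[
\mathcal T_\Pi\triangleq\{x:\ |z|^2>4s_0,\ |\rho(x)|<\eta\}.
\]
\end{proposition}

\begin{proof}
We first bound the derivatives of $\varphi$. Write $\mathcal E_y\triangleq y^\top\nabla_y$ and $\mathcal E_z\triangleq z^\top\nabla_z$. Since $q$ is a harmonic quadratic form in $y$,
\begin{equation}
\begin{gathered}
\mathcal E_y\rho=-\mathcal E_z\rho=2\rho|z|^2/s,\qquad \Delta\rho=-2n\rho/s,\\
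|\nabla\rho|\le C_0/\sqrt s,\qquad\|\nabla^2\rho\|\le C_0/s .
\end{gathered}
\label{rho1}
\end{equation}
The vector $\nabla\rho$ is the component of $\nabla q/s$ orthogonal to $x$. Also, $\bH^2=\bI$ gives $|\nabla q|^2=4(1-\nu^2)|y|^2-8\nu q$. Hence
\begin{equation}
s|\nabla\rho|^2\le8(1-\nu+|\rho|)\le24\Lambda\eta\quad\text{if }|\rho|\le2\eta .
\label{rho2}
\end{equation}
Write $\varphi=b(s)\gamma(\rho)$, where $b(s)=s[1-\chi(s/(2s_0))]$ and $\gamma(\rho)=\rho\chi(\rho/\eta)$. For $0\le k\le3$, we have $|b^{(k)}|\le C_0s^{1-k}$ and $|\gamma^{(k)}|\le C_0\eta^{1-k}$. Because $x^\top\nabla\rho=0$,
\[
\Delta\varphi=(2nb'+4sb'')\gamma-2n\rho\gamma'b/s+b\gamma''|\nabla\rho|^2 .
\]
The support of $\varphi$ lies in $\{s\ge2s_0,\ |\rho|\le2\eta\}$. The product rule, \eqref{rho1}, \eqref{rho2}, and $\Lambda\le\eta n$ therefore give
\begin{equation}
\begin{gathered}
|\varphi|\le2\eta s,\qquad|\mathcal E_y\varphi|+|\mathcal E_z\varphi|\le C_0\eta s,\\
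\|\nabla^2\varphi\|\le C_0\Lambda,\qquad|\Delta\varphi|\le C_0\eta n,\\
|\nabla\Delta\varphi|\le C_0(n+\Lambda/\eta)/\sqrt s\le C_0n/\sqrt s .
\end{gathered}
\label{phib}
\end{equation}
For small $c_0$, it follows that $V\ge\nu s/2$ and $\mu\ge\nu s$. Thus $f$ and $g$ are well defined and smooth, $V$ obeys the bounds in Assumption~\ref{as:2}, and $|V-\nu s|\le(4\eta/\nu)V$.

Next we verify \eqref{actor} and \eqref{hjb}. Both are affine in $(f,g)$, so it suffices to check the two pairs combined in \eqref{fdef} and \eqref{gdef}. For the first pair,
\begin{align*}
(\bB_0+xv^\top/\mu)^\top\nabla V&=\nabla_yV+v=2\bH y,\\
\nabla V^\top(\bA_0x+hx/\mu)&=-|z|^2-\tfrac12\Delta\varphi .
\end{align*}
These are the required equations, since $\frac12\Delta V=\nu n+\frac12\Delta\varphi$ and $|x|^2-|\bH y|^2=|z|^2$. The second pair is used only on the open set $\{\psi<1\}$, which is disjoint from the support of $\varphi$. There $V=\nu s$, and Lemma~\ref{lem:roots} applies.

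We now verify \eqref{anchor}. On the support of $\psi$, we have $n\le32s/\nu$ and $|q|\le4c_0\nu s$. Since $v^\top y=2q-\mathcal E_y\varphi$, \eqref{params} and \eqref{phib} give
\[
|h|+|v^\top y|\le C_0(\eta/\nu+c_0\nu)s\le C_0c_0\nu s .
\]
Under $u=-\bF x$, the drift of the first pair is
\[
(\bA_0-\bB_0\bF)x+\frac{h-v^\top y/4}{\mu}\,x .
\]
The last term changes the left side of \eqref{ly0} by at most $C_0c_0s$. Fix $c_0$ so that this is at most $s/8$. Together with \eqref{ly1}, we obtain $x^\top\bS[f-g\bF x]\le-s/16$ everywhere.

For regularity, \eqref{phib} gives, on the support of $\psi$,
\begin{gather*}
|h|\le Cs,\qquad |\nabla h|+|\nabla\mu|+|v|\le C\sqrt s,\\
\|\nabla v\|\le C,\qquad|\nabla\psi|\le C/\sqrt s .
\end{gather*}
On that set, $\mu\ge\nu s$ and $s\ge s_0\ge1/32$. Hence $g$ and the derivatives of $f$ and $g$ are bounded by $C$. Elsewhere the plant is $(\bA_1,\bB_1)$, and in particular $f(0)=0$.

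Finally, on $\mathcal T_\Pi$ we have $\psi=1$ and $\varphi=q$. Therefore $h=0$ and $v=0$ there.
\end{proof}

Let $\tau_\Pi$ be the first time at which $x(t)\notin\mathcal T_\Pi$. We show that it is exponentially hard to reach.

\begin{lemma}\label{lem:exit}
Assume \eqref{params}. Run any learner on the reference plant from $x(0)=(1,\ldots,1)^\top$. Let $\sigma\le T$ be a stopping time of this experiment with $\int_0^\sigma|u|^2\dd t\le U$ almost surely. If $\bPi$ is uniformly random and independent of the experiment, then
\[
\Pr(\tau_\Pi\le\sigma)\le C(1+T+U)e^{-cr}.
\]
\end{lemma}

\begin{proof}
We have $q=-2(|\bPi y|^2-\frac rm|y|^2)$, and \eqref{params} gives $\eta/4\ge r/(2\Lambda m)$. Thus \eqref{jl} implies, for every fixed $x\ne0$,
\begin{equation}
\Pr(|\rho(x)|\ge\eta/2)\le2e^{-cr}.
\label{hide}
\end{equation}
The input does not affect $z(t)$, which is Gaussian with covariance at most $\nu\bI$ and $\E|z(t)|^2\ge\nu m$. Since $8s_0=\nu m/2$, Gaussian concentration of $|z(t)|$ gives
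\begin{equation}
\Pr(|z(t)|^2\le8s_0)\le Ce^{-cm}\le Ce^{-cr}.
\label{zsmall}
\end{equation}

Consider the barrier
\[
\Xi(x)\triangleq\chi\bigl(|z|^2/(4s_0)\bigr)+1-\chi(2\rho/\eta).
\]
It is nonnegative, and it is at least $1$ outside $\mathcal T_\Pi$. By \eqref{params}, \eqref{rho1}, and \eqref{rho2}, each of its two cutoff terms has gradient, $\mathcal E_z$-derivative, and Laplacian bounded by $C$ on $\mathcal T_\Pi$. The first term does not depend on $y$. Before $\tau_\Pi$, the drift of $\Xi(x(t))$ is therefore at most
\[
C\,\mathbf 1\{|z|^2\le8s_0\}+C(1+|u|^2)\,\mathbf 1\{|\rho|\ge\eta/2\}.
\]
Apply It\^o's formula up to $\min\{\tau_\Pi,\sigma\}$, and extend the integral of this nonnegative bound to $[0,\sigma]$. Since $\bPi$ is independent of $(x,u,\sigma)$, \eqref{hide} and \eqref{zsmall} bound the expected integral by $C(T+U)e^{-cr}$. Also, $\E\,\Xi(x(0))\le2e^{-cr}$ by \eqref{hide}. Markov's inequality completes the proof.
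\end{proof}

\begin{theorem}\label{thm:lower}
Let $n$ be even and $m=n/2$.
\begin{enumerate}
\item[(i)] There are absolute constants $L_0,c,C$ with the following property. Let $C\log n/n\le\eps\le1$ and $100n\le T\le e^{c\eps n}$. For every learner, some smooth plant in $\mathcal P(L_0,\eps)$ satisfies
\[
\Pr(\mathcal R_T\ge c\,\eps nT)\ge3/4 .
\]
\item[(ii)] For every $\eps\in(0,1]$ and $\kappa\ge1$, there are $L,c,C$ depending only on $\eps$ and $\kappa$ with the following property. Let $n\ge C$ and $100n\le T\le e^{cn}$. For every learner, some smooth plant in $\mathcal P(L,\eps)$ satisfies
\[
\Pr(J_T\ge\kappa\lambda^\ast T)\ge3/4 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix parameters satisfying \eqref{params}. After enlarging $L$, the reference plant belongs to $\mathcal P(L,0)$, with value function $|y|^2+\nu|z|^2$. The learner is thus defined on it. Write $\Pr_0$ and $\Pr_\Pi$ for probabilities under the reference plant and under $\Sigma_\Pi$, and let
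\[
\mathcal A\triangleq\{J_T\le(\nu n+r)T\}.
\]

We first bound $\Pr_0(\mathcal A)$. Set $p_1(t)=\tanh(T-t)$ and $p_2(t)=\nu(1-e^{-(T-t)/\nu})$. On the reference plant, $p_1|y|^2+p_2|z|^2$ is nonnegative at time $0$, vanishes at time $T$, and has drift
\[
|u+p_1y|^2-|x|^2-|u|^2+m(p_1+p_2).
\]
Its martingale part $M$ satisfies $\langle M\rangle_T\le4J_T$. Since $\int_0^T(p_1+p_2)\dd t\ge(1+\nu)T-2$ and $(1+\nu)m=\nu n+2r\le n$,
\[
J_T\ge(\nu n+2r)T-n+M_T .
\]
On $\mathcal A$, we therefore have $M_T\le-rT/2$ and $\langle M\rangle_T\le4nT$. By \eqref{expmart} and $T\ge100n$,
\[
\Pr\nolimits_0(\mathcal A)\le e^{-r^2T/(32n)}\le1/8 .
\]

We now compare the plants. Their closed-loop drifts are the same functional of the path and the seed before $\tau_\Pi$. The noise is additive and the drifts are almost surely square integrable. By Girsanov's theorem and localization \cite[Sec.~5.3]{karatzas}, the seed and the path stopped at $\tau_\Pi$ have the same joint law under both plants. Let $\sigma$ be the smaller of $T$ and the first time at which $J_t=2nT$. Since $\sigma=T$ on $\mathcal A$,
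\[
\mathcal A\subset(\mathcal A\cap\{\tau_\Pi>T\})\cup\{\tau_\Pi\le\sigma\}.
\]
Both events on the right are determined by the seed and the stopped path. Consequently,
\begin{equation}
\Pr\nolimits_\Pi(\mathcal A)\le\Pr\nolimits_0(\mathcal A)+\Pr\nolimits_0(\tau_\Pi\le\sigma).
\label{couple}
\end{equation}
By Lemma~\ref{lem:exit}, the last term is at most $CnTe^{-cr}$ for some $\bPi$. This is at most $1/8$ when $T\le e^{cr/2}$ and $r/\log n$ exceeds a constant depending on $\Lambda$. For that plant,
\begin{equation}
\Pr\nolimits_\Pi(\mathcal R_T>rT)\ge3/4 .
\label{generic}
\end{equation}

For (i), take $\eta=c_0\eps/8$, $r=\lceil\eta m/2\rceil$, and $\Lambda=2$. If $\eps n/\log n$ is large enough, then $\eta m\ge2$, $\eta\le1-\nu\le2\eta$, and $\nu\ge1/2$. Thus \eqref{params} holds, $4\eta/\nu\le\eps$, and $r\ge c_0\eps n/32$. The claim follows from \eqref{generic}.

For (ii), take
\[
\eta=\min\{c_0/(16\kappa)^2,\ \eps/(64\kappa)\},\qquad\Lambda=1/\eta .
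\]
For large $n$, choose $r$ with $1/(16\kappa)\le\nu\le1/(8\kappa)$. Again \eqref{params} holds and $4\eta/\nu\le\eps$. Now $r=(1-\nu)n/4\ge n/8\ge\kappa\lambda^\ast$, so \eqref{generic} proves the claim.
\end{proof}

The obstruction also applies to off-policy methods, which are not charged for the cost of their experiment.

\begin{corollary}\label{cor:offline}
Let $n,m,\eps,L_0$ be as in Theorem~\ref{thm:lower}(i). Suppose a learner runs for time $T$, uses input energy at most $U$, and returns a gain $\widehat\bK$. If $T+U\le e^{c\eps n}$, then some plant in $\mathcal P(L_0,\eps)$ with $\|\bK^\ast\|=1$ satisfies
\[
\Pr\bigl(\|\widehat\bK-\bK^\ast\|>1/2\bigr)\ge3/4 .
\]
\end{corollary}

\begin{proof}
Use the parameters of part (i). On the reference plant, $\widehat\bK$ is independent of $\bPi$. Condition on $\widehat\bK$, and suppose it lies within $1/2$ of some $\bK_{\Pi'}$. Fix a unit vector $y$ in the image of $\bPi'$. If $\widehat\bK$ is also within $1/2$ of $\bK_\Pi$, then $\|\bPi-\bPi'\|\le1/2$, so $|\bPi y|^2\ge3/4$. Since $r/m<1/2$, \eqref{jl} bounds the probability of this by $2e^{-r/48}$. Apply \eqref{couple} to the event $\{\|\widehat\bK-\bK_\Pi\|\le1/2\}$ with $\sigma=T$, average over $\bPi$, and use Lemma~\ref{lem:exit}.
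\end{proof}

\begin{remark}
The learner in Theorem~\ref{thm:lower} may know the entire family $\{\Sigma_\Pi\}$. In particular, it may know the optimal cost $\nu n$, the approximate critic $\nu|x|^2$, and the Lyapunov matrix $\bS$. The noise and the absence of resets are essential to this construction. Near the origin the input matrix is $\bB_1$, which displays the optimal gain, but the noise in $z$ keeps the trajectory away from that region.
\end{remark}

\subsection{Learning With an Approximate Critic}

The algorithm tests candidate gains one at a time. A gain that keeps the state bounded but costs too much is rejected through $\Phi_I$, with no critic. A gain that drives the state far away produces a short interval on which the endpoint terms of \eqref{identity} are not negligible. The critic is used only on these intervals.

Let $T\ge1$, $0<\delta\le1/4$, and $\ell\triangleq\log(nT/\delta)$. For a small constant $c_1$ and a large constant $C_1$, both depending only on $L$, set
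\begin{gather*}
\theta_1\triangleq\frac{c_1}{n\sqrt{\log n}},\qquad
\theta_2\triangleq\frac{c_1}{n\sqrt\ell},\qquad
\eps_0\triangleq\frac{\theta_1}{64L^2},\\
R\triangleq\frac{C_1\sqrt\ell}{\theta_1},\quad
\Gamma\triangleq\frac{R^2}{16L},\quad
\omega(t)\triangleq C_1\bigl(R\sqrt{\ell t}+R^2\bigr).
\end{gather*}
A \emph{candidate} is a triple $\zeta=(\lambda,\bK,\bP)$ with $0\le\lambda\le nL$, $\|\bK\|\le L$, and symmetric $\bP$ satisfying $(2L)^{-1}\bI\le\bP\le L\bI$. We write $\Phi_I(\zeta)$ for $\Phi_I(\lambda,\bK)$. For $I=[t_1,t_2]$, define
\begin{align*}
\Psi_I(\zeta)&\triangleq\Phi_I(\zeta)+x(t_2)^\top\bP x(t_2)-x(t_1)^\top\bP x(t_1),\\
\underline\Psi_I(\zeta)&\triangleq\Phi_I(\zeta)+|x(t_2)|^2/(2L)-L|x(t_1)|^2 .
\end{align*}
The second residual does not involve $\bP$, and $\underline\Psi_I\le\Psi_I$.

Suppose a trial in Algorithm~1 reaches $|x|=R$ at time $t_2$. Its \emph{escape window} is $[t_1,t_2]$, where $t_1$ is the later of $t_2-4L^3$ and the last preceding time with $|x|\le R/(2L)$. The candidate set remains compact, and ties are broken lexicographically. If the set becomes empty, the anchor is applied until time $T$.

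\begin{algorithm}[t]
\caption{Anchored Actor--Critic Elimination}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\begin{algorithmic}[1]
\REQUIRE Anchor $\bF$ and parameters $L,\eps,T,\delta$.
\STATE Start with the set of all candidates.
\REPEAT
\STATE Select a remaining candidate $\zeta$ with least $\lambda$.
\STATE \emph{Trial:} apply $u=-\bK x$ until $|x|=R$ (\emph{escape}), or until the elapsed trial interval $I$ satisfies $\Phi_I(\zeta)=3\omega(|I|)/\theta_2$ (\emph{overrun}).
\IF{an overrun occurred}
\STATE Keep the candidates with $|\Phi_I|\le\omega(|I|)$.
\ELSE
\STATE Let $I$ be the escape window. If $\eps\le\eps_0$, keep the candidates with $|\Psi_I|\le\theta_1\Gamma/2$. Otherwise, keep those with $\underline\Psi_I\le\Gamma$.
\ENDIF
\STATE \emph{Recovery:} apply $u=-\bF x$ while $|x|>R/(2L)$.
\UNTIL{time $T$, which interrupts any phase}
\end{algorithmic}
\end{algorithm}

The number of trials is controlled by the following form of the counting argument used in \cite{russo,bilinear}.

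\begin{lemma}\label{lem:count}
Let $\alpha_j,\beta_j\in\mathbb R^d$ have norms at most $G$. Suppose that $\alpha_j^\top\beta_j\ge1$ and that $|\alpha_j^\top\beta_i|\le\theta$ for $i<j$. Set $N_0\triangleq d\log_2(1+G^4/\theta^2)$. If $2\theta^2(N_0+1)\le1$, there are at most $N_0$ pairs.
\end{lemma}

\begin{proof}
Otherwise, take the first $N=\lfloor N_0\rfloor+1$ pairs and put
\[
\mathbf M_j\triangleq N\theta^2G^{-2}\bI+\sum_{i<j}\beta_i\beta_i^\top .
\]
Then $\alpha_j^\top\mathbf M_j\alpha_j\le2N\theta^2\le1$. By the Cauchy--Schwarz inequality, $\beta_j^\top\mathbf M_j^{-1}\beta_j\ge1$, so $\det\mathbf M_{j+1}\ge2\det\mathbf M_j$. On the other hand, $\mathbf M_{N+1}\le(1+G^4/\theta^2)\mathbf M_1$. Hence $2^N\le2^{N_0}$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $n\ge2$ and $m\le n$. There are $c,C$ depending only on $L$ such that, for every plant in $\mathcal P(L,\eps)$, Algorithm~1 satisfies the following with probability at least $1-\delta$.
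\begin{enumerate}
\item[(i)] If $\eps\le c/(n\sqrt{\log n})$, then
\[
\mathcal R_T\le C\bigl(n^3\sqrt T+n^5\bigr)\log^4(nT/\delta).
\]
\item[(ii)] For every $\eps\le1$,
\[
\mathcal R_T\le e^{Cn}\sqrt T\,\log^4(nT/\delta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (i) for $\eps\le\eps_0$ and (ii) for $\eps>\eps_0$. This suffices because the first bound implies the second. In Steps 1--3, $C$ depends on $L$ but not on $c_1$ or $C_1$. We take $c_1\le1/2$, so that $R\ge C_1n\sqrt\ell$. For large $C_1$, every trial starts with $|x|\le R/(2L)$.

\emph{Step 1: the true candidate survives.}
Let
\[
M_t\triangleq\int_0^t\mathbf 1\{|x|\le R\}\,\nabla V^\top\dd w .
\]
Its quadratic variation grows at rate at most $L^2R^2$. Apply \eqref{expmart} to $\pm M$ and to both signs of each coordinate of $w$, on all subintervals of $[0,T]$ whose endpoints are integers or $T$. By a union bound, with probability at least $1-\delta/2$, all $0\le t_1\le t_2\le T$ satisfy
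\begin{equation}
\begin{aligned}
|M_{t_2}-M_{t_1}|&\le CR\sqrt{(t_2-t_1+1)\ell},\\
|w(t_2)-w(t_1)|&\le C\sqrt{n(t_2-t_1+1)\ell}.
\end{aligned}
\label{good}
\end{equation}
We work on this event. Let $\zeta^\ast=(\lambda^\ast,\bK^\ast,\bP^\ast)$ if $\eps\le\eps_0$, and $\zeta^\ast=(\lambda^\ast,\bK^\ast,\bI)$ otherwise. By Assumption~\ref{as:2} and \eqref{defect}, this is a candidate.

For large $C_1$, \eqref{identity} and \eqref{good} give $|\Phi_I(\zeta^\ast)|\le\omega(|I|)$ on every trial. On an escape window, the increment of $M$ is at most $CR\sqrt\ell\le\theta_1\Gamma/4$ in absolute value. The bounds on $V$ then give $\underline\Psi_I(\zeta^\ast)\le\Gamma$. If $\eps\le\eps_0$, \eqref{defect} also gives
\[
|\Psi_I(\zeta^\ast)|\le\theta_1\Gamma/4+\eps LR^2\le\theta_1\Gamma/2 .
\]
Thus $\zeta^\ast$ is never removed, and each selected candidate has $\lambda\le\lambda^\ast$.

\emph{Step 2: the number of overruns.}
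The residuals $\Phi_I$ and $\Psi_I$ are affine functions of
\[
\xi(\zeta)\triangleq(\lambda,\bK,\bK^\top\bK,\bP).
\]
With Frobenius norms on the matrix blocks, this vector has norm at most $Cn$ and lies in a space of dimension $d=1+mn+n(n+1)\le3n^2$.

Let $\zeta_j$ and $I_j$ be the candidate and interval of the $j$th overrun. Set $\alpha_j=\xi(\zeta_j)-\xi(\zeta^\ast)$, and let $\beta_j$ represent the linear part of $\theta_2\Phi_{I_j}/(2\omega(|I_j|))$. Then $|\beta_j|\le CT$. For $i<j$, both $\zeta_j$ and $\zeta^\ast$ passed the test on $I_i$, so $|\alpha_j^\top\beta_i|\le\theta_2$. The stopping rule gives $\alpha_j^\top\beta_j\ge(3-\theta_2)/2\ge1$. With $G=CnT$, the condition of Lemma~\ref{lem:count} holds once $Cc_1^2\log(2/c_1)\le1$. Hence there are at most $Cn^2\ell\log(2/c_1)$ overruns.

\emph{Step 3: the number of escapes.}
Let $\zeta_j$ and $I_j=[t_1,t_2]$ now be the candidate and window of the $j$th escape. We claim that
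\begin{equation}
\Psi_{I_j}(\zeta_j)\ge\underline\Psi_{I_j}(\zeta_j)\ge2\Gamma .
\label{margin}
\end{equation}
The window lies within the trial, where $u+\bK x=0$, and $\lambda|I_j|\le4nL^4$. If $|x(t_1)|\le R/(2L)$, the endpoint terms of $\underline\Psi_{I_j}$ sum to at least $R^2/(4L)$. Otherwise, the window has length $4L^3$ and $|x|\ge R/(2L)$ throughout. Then $\int_{I_j}|x|^2\dd t\ge LR^2$, which offsets the negative endpoint term. In both cases,
\[
\underline\Psi_{I_j}(\zeta_j)\ge R^2/(4L)-4nL^4 .
\]
This proves \eqref{margin} for large $C_1$.

Suppose $\eps\le\eps_0$. Define $\alpha_j$ as before, and let $\beta_j$ represent the linear part of $\Psi_{I_j}/\Gamma$. The windows have bounded length, so $|\beta_j|\le C$. The tests give $|\alpha_j^\top\beta_i|\le\theta_1$ for $i<j$, and \eqref{margin} gives $\alpha_j^\top\beta_j\ge1$. For small $c_1$, Lemma~\ref{lem:count} applies with $G=Cn$. There are at most $Cn^2\log(n/c_1)$ escapes.

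Suppose instead that $\eps>\eps_0$. Sample each window at $k+1$ equally spaced times, including its endpoints. Its \emph{signature} consists of its length and the sampled vectors $x/R$ and $u/R$, where $u$ is the trial feedback. Measure signatures by the largest Euclidean norm of their components. They lie in a ball of radius $C$, in dimension at most $2n(k+1)+1$.

The drift on a trial has norm at most $CR$. By \eqref{good}, $x/R$ and $u/R$ vary by at most $C(1/k+1/C_1)$ between consecutive samples. Replacing the integral by its Riemann sum shows that windows $I,I'$ with signatures at distance $D$ satisfy
\[
|\underline\Psi_I(\zeta)-\underline\Psi_{I'}(\zeta)|\le CR^2(D+1/k+1/C_1)
\]
for every candidate $\zeta$. For $i<j$, the test on $I_i$ and \eqref{margin} give $\underline\Psi_{I_j}(\zeta_j)-\underline\Psi_{I_i}(\zeta_j)\ge\Gamma$. Choose $k$ and $C_1$ large, depending only on $L$. The signatures of distinct escapes are then at distance at least $1/C$. Comparing volumes bounds their number by $e^{Cn}$.

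\emph{Step 4: the regret.}
Now fix $c_1$ and $C_1$, and let $N$ be the number of trials. We have $N\le Cn^2\ell$ if $\eps\le\eps_0$, and $N\le e^{Cn}\ell$ otherwise. Since $\lambda\le\lambda^\ast$, the regret on a trial $I$ is at most $\Phi_I(\zeta)\le3\omega(|I|)/\theta_2$. By the Cauchy--Schwarz inequality, all trials together contribute at most
\begin{equation}
Cn\sqrt\ell\,\bigl(R\sqrt{\ell NT}+NR^2\bigr).
\label{trials}
\end{equation}

During a recovery, $|x|^2\ge R^2/(4L^2)\ge nL^2$. By \eqref{anchor}, the drift of $x^\top\bS x$ is then at most $-|x|^2/L$. Let $Y$ be the integral of $|x|^2$ over all recoveries. Each recovery starts with $x^\top\bS x\le LR^2$, so
\[
Y/L\le NLR^2+M'_T
\]
for a local martingale $M'$ with $\langle M'\rangle_T\le4L^2Y$. By \eqref{expmart}, with probability at least $1-\delta/2$,
\[
M'_T\le Y/(2L)+4L^3\log(2/\delta).
\]
The recoveries thus cost at most $(1+L^2)Y\le CNR^2$, which is absorbed in \eqref{trials}. Substituting $R\le Cn\ell$ and the bounds on $N$ proves both statements.
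\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} uses no probing signal, no rank condition, and no parameterization of $f$ or $g$. Its bounds contain no term proportional to $\eps T$, because the overrun test does not involve the critic. The selection step has nonconvex quadratic constraints in $\bK$. The theorem bounds the cost of interacting with the plant, not the cost of that step.
\end{remark}

\subsection{Sample Complexity Analysis}

Fix $L\ge L_0$, let $n$ be even, and let $m=n/2$. Define the \emph{learning time} $T^\ast(n,\eps)$ as the infimum of all $T_0\ge1$ with the following property: for every $T\ge T_0$, some learner achieves $\Pr(\mathcal R_T\le T)\ge3/4$ on every plant in $\mathcal P(L,\eps)$.

\begin{corollary}\label{cor:threshold}
There are $c,C$ depending only on $L$ such that
\begin{align*}
T^\ast(n,\eps)&\le Cn^6\log^8n&&\text{if }\eps\le\frac{c}{n\sqrt{\log n}},\\
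e^{c\eps n}\le T^\ast(n,\eps)&\le e^{Cn}&&\text{if }\frac{C\log n}{n}\le\eps\le1 .
\end{align*}
In particular, $T^\ast$ is superpolynomial whenever $\eps n/\log n\to\infty$, and $T^\ast(n,1)=e^{\Theta(n)}$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} with $\delta=1/4$. For the lower bound, note that $\mathcal P(L_0,\eps)\subset\mathcal P(L,\eps)$ and apply Theorem~\ref{thm:lower}(i) at $T=e^{c\eps n}$. If $C$ is large enough, then $T\ge100n$ and $c\eps n>1$.
\end{proof}

\section{Illustrative Examples}

Two closed-form examples show the size of the loss and its relation to the endpoint projection of \cite{wu}.

\textit{Example 1: The Cost of Selecting the Stabilizing Root.}
The optimal gain of the reference plant is $[\bI\ \ \bO]$, with average cost $(1+\nu)m$. The optimal average cost of $\Sigma_\Pi$ is $2\nu m$. Their ratio is $3/2$ for $r=m/4$ and $11/2$ for $r=9m/20$. These ratios do not depend on $\eta$. For large $n$ and suitable dimension-independent $L$, they therefore persist when the known critic $\nu|x|^2$ is accurate to one percent at every state.

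\textit{Example 2: What the Endpoint Projection Retains.}
Along any noise-free trajectory of the reference plant,
\[
|u+\bK_\Pi x|^2-|u|^2-|x|^2=\frac{\dd}{\dd t}\bigl(y^\top\bH y+\nu|z|^2\bigr).
\]
The integral of the left side is a quadratic endpoint increment, which the projection annihilates. Every $\bK_\Pi$ thus solves the projected data equation of \cite{wu}, however rich the data. This causes no difficulty there, since the plant is known to be linear and the iteration from the anchor selects the stabilizing root. Proposition~\ref{prop:plant} shows that, under \eqref{params}, each discarded root $\bK_\Pi$ is optimal for a noisy nonlinear plant with the same anchor and the same dynamics on $\mathcal T_\Pi$.

\section{Conclusion}

For nonlinear plants observed along one noisy trajectory, an exactly linear optimal actor and a globally stabilizing anchor do not ensure polynomial learning time. With $n/2$ inputs and bounded regularity constants, the worst-case time is $e^{\Theta(n)}$. A quadratic critic restores polynomial learning time when its relative error is of order $1/n$, and this accuracy is necessary up to logarithmic factors. In the proposed method, its only task is to make one escape of the state rule out many other gains. The logarithmic gap, the case of a fixed number of inputs, and a computationally efficient selection step remain open.

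\end{document}
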